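# Learning Monotone QoE Near-Optimally on Every Device Population: A Covering Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—An application that runs deep neural networks (DNNs) on edge devices must pick a model for each device, and it can learn the users' quality of experience (QoE) only from noisy, late and often missing ratings. We study this problem assuming only that QoE does not fall when accuracy, latency and energy improve. Each request may also be served by a fallback of known value. For every finite partial order on the configurations and every distribution of devices, we determine the minimax regret up to polylogarithmic factors. It is the sum of the feedback delay and a covering quantity that we call the panel cost. One polynomial-time algorithm, Ebb, attains this regret for all device populations without knowing which one it faces. Without the fallback, no algorithm can have this property. As an application, one random speed factor per device gives the optimal rate $T^{4/5}$ for three metrics, however many models there are and however irregular the QoE is.**

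***Index Terms*—Edge inference, quality of experience, contextual bandit, partial order, minimax regret**

## I. Introduction

Mobile applications now run DNNs on thousands of kinds of hardware [1]. A model that is pleasant to use on one phone can be too slow on another, and a fixed weighted sum of accuracy, latency and energy need not predict which model users prefer. Lu, Yang, Xu and Ren [2] therefore proposed learning the choice from ratings. Their engine, Aquaman, extends NeuralUCB [3] to delayed feedback. Over $T$ rounds its regret bound is $\tilde O(\tilde d\sqrt{Td})$, where $d$ is the largest delay and $\tilde d$ is the effective dimension of a neural tangent kernel.

That bound describes one predictor, and it needs the QoE to fit the predictor. What a developer knows in advance is much less: a configuration that is at least as accurate, fast and frugal as another is not worse. This order is also how a rating from one device says something about other devices.

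The basic question is therefore *how much QoE must be given up to learn the best model for every device in a given population*. The answer depends on how the menus of different devices overlap in the order, and it ranges from $\sqrt T$ to $T$. General bandit theory does not settle it. The upper and lower bounds in [4], for example, are separated by an estimation term such as the logarithm of the class size, which is polynomially large for monotone functions.

In this paper we answer the question for independently arriving requests. Our contributions are as follows.

- We define the panel cost $C_T(\mathcal D)$ of a population $\mathcal D$ and prove that the minimax regret is $\tilde\Theta(C_T(\mathcal D)+\min\{d,T\})$. This holds separately for every partial order and every population. The hidden factors are polylogarithmic in $T$ and in the number of configurations.
- We design Ebb, which attains this regret in polynomial time. It needs no knowledge of the population, and no smoothness or dimension parameter.
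- The minimax regret includes a worst case over the value of a fallback, such as cloud inference. We prove that optimality for every population is impossible if the fallback is removed.
- We evaluate the formula for diverse devices, long-tailed markets and orders of bounded width.

To our knowledge, this is the first population-by-population characterization of regret for contextual bandits with monotone rewards.

## II. Motivation for Order-Based DNN Selection

We discuss two natural approaches and why they do not suffice.

**Per-device selection.** One can run a separate bandit on the Pareto-optimal models of each device type. This shares no ratings between types, so it learns nothing about types that appear only once.

**Optimistic selection.** One can instead deploy the model with the largest QoE that is compatible with monotonicity and the data. This is the principle behind upper confidence bounds, and it fails already for two metrics.

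Let $u_s=(s,1)$ for $s\le T+1$ and $v_s=(s+1,-s)$ for $s\le T$, ordered coordinatewise. A device offers $\{u_s,v_s\}$, with $s$ uniform in $\{1,\dots,T\}$. Let the QoE be
$$h(u_s)=\tfrac12+\tfrac{s}{2(T+1)},\qquad h(v_s)=0 .$$
Raising a single $h(v_s)$ to $h(u_{s+1})$ preserves monotonicity. So even if it is told all the values $h(u_s)$, the optimistic rule deploys $v_s$ on every new device and has regret $\Omega(T)$.

Yet this population is learnable, because a rating of $u_s$ bounds the QoE of many other configurations. A good selector must find such informative configurations without knowing the population.

## III. Overview of Ebb

Ebb runs on the server. It keeps a monotone upper bound $U$ on the QoE and lowers it as ratings arrive.

**Grading.** At precision $\epsilon$, configurations are ranked by their rounded upper bound. Ties are broken by the rounded logarithm of the number of equally promising configurations that they dominate. Only top-ranked models of a device are tried.

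**Testing.** Ratings are pooled over overlapping cells. A cell is tested only if it is requested often enough to repay the test. If its ratings are poor, $U$ is lowered.

**Deployment.** Cells that pass become selection rules. Ebb works from fine to coarse precision. Common requests are settled accurately first, and the few that remain can be explored coarsely at little total cost.

## IV. Formulation, Algorithm, and Analysis

### A. Preliminaries on Partial Orders

Let $(P,\preceq)$ be a known partial order on $N\ge2$ *configurations*. The main example is a set of metric vectors stored with finite precision, with larger coordinates being better. A function $f$ is *monotone* if $z\preceq x$ implies $f(z)\le f(x)$. For nonempty $A\subseteq P$, write $f(A)=\max_{x\in A}f(x)$.

An *$r$-grading* is a monotone map $g:P\to\{1,\dots,r\}$, not necessarily onto. The *leaders* of $A$ are the points $x\in A$ with $g(x)=g(A)$. A *panel* is a set $W\subseteq P$. It *covers* $A$ if every leader $x$ of $A$ has some $w\in W$ with $x\preceq w$ and $g(w)=g(x)$.

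### B. Problem Formulation

The average QoE is an unknown monotone function $h:P\to[0,1]$. There are $T\ge2$ rounds. In round $t$ the selector sees a request $\omega_t=(A_t,b_t)$. The nonempty *menu* $A_t\subseteq P$ lists the configurations that the deployable models attain on the device. The number $b_t\in[0,1]$ is the value of a *fallback*. Requests are i.i.d., and the law $\mathcal D$ of $A_t$ is the *population*.

The selector either takes the fallback and earns $b_t$, or deploys some $x_t\in A_t$ and earns $h(x_t)$. A deployment generates a rating $y_t\in[0,1]$ with mean $h(x_t)$, independently of the past given $x_t$. The rating is returned with probability $q\in(0,1]$, independently of everything else, after an arbitrary delay of at most $d$ rounds. The values $T,q,d$ are known. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\big(\max\{b_t,h(A_t)\}-\text{value earned in round }t\big).\tag{1}$$
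Setting $b_t=0$ gives the problem without a fallback, since any model can then replace it.

The minimax regret $M_T(\mathcal D)$ is the infimum, over selectors that may know $\mathcal D$, of the worst-case $R_T$. The worst case is over $h$, the law of $b_t$ given $A_t$, the rating distributions and the delays.

The *panel cost* of the population is
$$C_T(\mathcal D)=\sup_{r\in\mathbb N}\ \max_{r\text{-gradings }g}\ \min_{W\subseteq P}\Big\{\frac{r|W|}{q}+\frac Tr\Pr_{A\sim\mathcal D}(W\text{ does not cover }A)\Big\}.\tag{2}$$
One can read $g$ as a QoE function on an $r$-point scale and $W$ as a user study. Measuring one panel member to precision $1/r$ takes about $r^2/q$ deployments, each losing about $1/r$. Each uncovered request also loses about $1/r$. The panel is chosen *after* seeing $g$ and $\mathcal D$, and its members need not ever be requested. Note that $1\le C_T\le T$.

### C. Algorithm for Online DNN Selection

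Set
$$L=\lceil\log_2(2NT)\rceil,\qquad B=1800L^2,\qquad \Lambda=\ln(2BL^4NT)=O(L).$$
Given a monotone $U:P\to[0,1]$ and a precision $\epsilon\in\{\frac12,\frac14,\dots\}$, define
$$\begin{aligned}\ell(x)&=\lceil U(x)/\epsilon\rceil, &\theta(x)&=\epsilon\,\ell(x),\\ S(x)&=\{z\preceq x:\ell(z)=\ell(x)\}, & j(x)&=\lfloor\log_2|S(x)|\rfloor,\end{aligned}$$
and
$$g(x)=L\,\ell(x)+j(x)+1.\tag{3}$$
This is a $(2L/\epsilon)$-grading. Indeed $j<L$, and $S(x)\subseteq S(x')$ whenever $x\preceq x'$ and $\ell(x)=\ell(x')$.

A *cell* is a pair $c=(z,j)$ with $z\in P$ and $0\le j<L$. Its region is$$Q_c=\{x\succeq z:\ \ell(x)=\ell(z),\ j(x)=j\}.$$
We write $\theta_c=\theta(z)$ and $j_c=j$. A point $x$ lies in exactly $|S(x)|$ cells, all with $j_c=j(x)$, and
$$2^{j(x)}\le|S(x)|<2^{j(x)+1}.\tag{4}$$
Cells will be labeled *light*, *active* or *refuted*. Let $a(x)$ be the fraction of the cells containing $x$ that are currently active, and put $\varphi(x)=a(x)\mathbf 1\{a(x)\ge1/B\}$.

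In each epoch, Ebb builds a list of randomized *rules*. A rule either fires and recommends a model, or abstains. A request is *open* if $b<U(A)$ and no rule in the current list fires. Rules always use fresh randomness.

---
**Algorithm 1** Ebb: Online DNN Selection with Monotone QoE

1. Set $U\equiv1$, and let the policy $\pi_0$ always take the fallback.
2. **For** epochs $k=1,2,\dots$:
   - Set $n=2^k$ and empty the list of rules.
   - **For** $\epsilon=\frac1n,\frac2n,\frac4n,\dots,\frac12$, run Algorithm 2 $B$ times.
   - Define $\pi_k$ from the current $U$ and list. It takes the fallback if $b\ge U(A)$ or no rule fires. Otherwise it follows the first rule that fires.

---
**Algorithm 2** One Step at Precision $\epsilon$

1. Compute the grading (3) and the cells, and keep them fixed during the step. In each round below, determine whether the request is open and draw a uniformly random leader $X$. Use $\pi_{k-1}$ unless instructed otherwise.
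2. Run a *counting batch* of $n$ rounds. Label $c$ light if fewer than $8\Lambda/(q\epsilon^2)$ rounds have an open request with $X\in Q_c$. Label all other cells active.
3. **For** $n'=1,2,4,\dots,n$:
   - Run a *testing batch* of $n'$ rounds. Deploy $X$ if the request is open and $a(X)\ge1/B$. Call this a *probe*.
   - Let $d$ more rounds pass.
   - For each active $c$, let $\Xi_c$ be the sum of $\theta_c-2\epsilon-y_t$ over this batch's rated probes in $Q_c$. Relabel $c$ as refuted if $\Xi_c\ge\Lambda/\epsilon$.
4. For each refuted $c=(z,j)$ and each $z'\preceq z$, set $U(z')\leftarrow\min\{U(z'),\theta_c-\epsilon\}$.
5. Append the following rule: draw a uniform leader $X$ under this step's grading, and fire with recommendation $X$ with probability $\varphi(X)$. Here $\varphi$ uses this step's final labels.

---

The update in line 4 keeps $U$ monotone. It also keeps $U$ nonnegative, since a refuted cell has $\theta_c>2\epsilon$.

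### D. Theoretical Analysis

**Theorem IV.1.** *For every $P$, population $\mathcal D$, monotone $h$, fallback law, rating distribution and sequence of delays, Ebb runs in time polynomial in $N$ and $T$ and satisfies*
$$R_T=O\big(L^{10}\,C_T(\mathcal D)+L^5d\big).\tag{5}$$

**Theorem IV.2.** *For every $P$ and every population $\mathcal D$,*
$$M_T(\mathcal D)=\Omega\Big(\frac{C_T(\mathcal D)}{\ln^2(2N)}+\min\{d,T\}\Big).\tag{6}$$

The implied constants are absolute, and the proofs are in the appendix. Since $R_T\le T$, the two theorems give
$$R_T=O(L^{12})\,M_T(\mathcal D)\qquad\text{for all }\mathcal D\text{ simultaneously.}$$
Thus learning the QoE online costs about as much as the user study in (2), which is designed with hindsight. Knowing the device market in advance can save only a polylogarithmic factor. Delay is additive on every population.

Theorem IV.1 also holds without a fallback. The next result shows that the comparison with an informed selector requires one.

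**Proposition IV.3.** *Let $b_t\equiv0$, $q=1$ and $d=0$. For every $T$ there are a set $P\subset\mathbb R^2$ of size $O(T^3)$ and a family of populations with two-model menus such that:*

1. *for each population, some selector has regret at most $1$ for every monotone $h$;*
2. *every selector has regret at least $T/4$ for some population in the family and some monotone $h$.*

### E. Practical Considerations

**QoS constraints and user groups.** A model that violates a quality-of-service (QoS) constraint is left out of the menu. Observable user groups with unrelated preferences are represented by mutually incomparable copies of the order.

**Missing ratings.** By (2), the panel cost with response rate $q$ is $1/q$ times the full-response cost at horizon $qT$. This quantifies the slowdown anticipated in [2].

**Limitations.** We assume i.i.d. requests and known metrics, so Theorem IV.1 does not formally contain the theorem of [2]. The constants and logarithmic factors are large. We have run no experiments and do not claim that Ebb is practical as written.

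## V. Evaluation on Device Populations

We now evaluate (2) analytically, with $q=1$.

### A. Diverse Devices

Suppose there are $m\ge2$ metrics and $P=\{1,\dots,2G\}^m$. The first coordinate is accuracy. The others measure speed and energy efficiency on logarithmic scales. A faster device shifts its whole menu along $e=(0,1,\dots,1)$ and leaves accuracy unchanged.

Call a population *$\sigma$-diverse* if $A=A_0+\xi e$. Here $A_0$ is any random nonempty subset of $\{1,\dots,G\}^m$, and $\xi$ is independent and uniform on $\{1,\dots,\sigma G\}$, where $0<\sigma\le1$ and $\sigma G$ is an integer.

**Corollary V.1.** *Every $\sigma$-diverse population satisfies*
$$C_T=O_m\big(\sigma^{-\frac{m-1}{m+2}}\,T^{\frac{m+1}{m+2}}\big).$$
*If $\sigma^{m-1}T\ge1$ and $G$ is large enough, some $\sigma$-diverse population attains this order.*

*Proof.* Put $r_0=(\sigma^{m-1}T)^{1/(m+2)}$, so that the claimed order is $T/r_0$. For $r\ge r_0$, the empty panel suffices.

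For $r<r_0$, let $s=\lceil\sigma G/r_0\rceil$. Consider the lines parallel to the first axis whose other coordinates are multiples of $s$ or equal to $2G$. There are at most $(3r_0/\sigma)^{m-1}$ of them. Let $W$ contain the highest point of each grade on each line. Then
$$r|W|\le r_0^2(3r_0/\sigma)^{m-1}=3^{m-1}T/r_0 .$$

Suppose $\xi+s-1\le\sigma G$ and $g(A+(s-1)e)=g(A)$. Rounding a leader up to one of the lines then preserves its grade, so $A$ is covered. Given $A_0$, the map $\xi\mapsto g(A_0+\xi e)$ has at most $r$ intervals of constancy, and only the last $s-1$ values of each can fail. The uncovered probability is therefore at most $r(s-1)/(\sigma G)\le r/r_0$. This proves the upper bound.

For the lower bound, let $A_0$ be a single uniform point with coordinate sum $G$. Put $r=\lceil r_0\rceil$ and $s=\lceil\sigma G/r\rceil$. Grade $x$ by
$$\Big\lceil\frac{\sum_ix_i-G}{(m-1)s}\Big\rceil,$$
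clipped to $\{1,\dots,r+1\}$. Requests have grade at most $r$. A panel point covers at most $(ms)^m$ possible requests, whose total probability is $O_m(\sigma^{m-1}/r^m)$. So either half of the requests are uncovered or $|W|=\Omega_m(r^m/\sigma^{m-1})$. In both cases the cost is $\Omega_m(T/r_0)$. □

For accuracy, latency and energy, Ebb thus has regret $\tilde O(\sigma^{-2/5}T^{4/5}+d)$. The QoE may have arbitrary jumps, and no bound on the number of models or device types is needed.

Some diversity is necessary. Take singleton menus uniform on an antichain of $T$ points. Giving grade 1 to the points at or below the antichain, and grade 2 to the rest, shows that $C_T\ge T/2$.

### B. Long-Tailed Markets

Suppose device type $i$ has market share $p_i$ and $K_i$ Pareto-optimal models. Covering it costs at most $rK_i$, and leaving it uncovered costs $Tp_i/r$. Hence
$$C_T\le\sum_i\min\{Tp_i,\sqrt{K_iTp_i}\}.$$
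If the menus are mutually incomparable and make up $P$, constant gradings with dyadic $r$ show that this is tight up to $O(\log T)$. For $K_i\le K\le T$ and $p_i\propto i^{-\beta}$ with $1<\beta<2$, the bound is $O_\beta(K^{1-1/\beta}T^{1/\beta})$.

### C. Narrow Orders

If $P$ is a union of $\kappa$ chains, the highest points of each grade on each chain cover every menu. Thus
$$C_T\le\sup_r\min\{r^2\kappa,\,T/r\}\le\kappa^{1/3}T^{2/3}.$$

The example of Section II has width at least $T$, but it behaves like a single chain. The highest $u_s$ of each grade covers every menu with $g(u_{s+1})=g(u_s)$. This leaves at most $r$ menus uncovered, so $C_T\le T^{2/3}+1$. Ebb has regret $\tilde O(T^{2/3}+d)$ there, while the optimistic rule has linear regret.

## VI. Related Work

The selection problem, with changing model pools and late or missing ratings, is due to [2]. When all configurations are incomparable, it is a sleeping bandit [5]. Metric structure on contexts and arms is studied in [6]. Recent work on multi-index bandits [7] treats coordinatewise monotone rewards with $K$ arms. It uses the fact that the variations of a monotone function over grid cells have a small sum, and the same telescoping idea underlies Corollary V.1. Monotone stochastic optimization with semi-bandit feedback [8] is a different problem, in which the input distributions are unknown.

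Isotonic regression has been analyzed in several dimensions and on graphs [9], [10], and the role of width in active monotone classification appears in [11]. Reductions from contextual bandits to regression [12] pay a factor $\sqrt K$ for $K$ arms and give no lower bound for an individual population.

The panel cost is related in spirit to certificate sizes in exact learning [13], [14]. As with the decision-estimation coefficient [4], the general upper bounds there lose the logarithm of the class size. For monotone functions that logarithm is at least the width of the order, whereas our loss is polylogarithmic in its size. The failure of optimism in linear bandits was shown in [15].

Additive delay costs are known for several stochastic problems [16], [17], and adversarial contexts are treated in [18]. We handle delay by the standard method of using few batches [19].

The policy that Ebb builds is a randomized decision list [20]. Our lower bound combines the usual change of measure [21] with random sets of geometrically varying density, an idea familiar from [22]. The new ingredients are the grading (3), the fine-to-coarse tests, and the extraction of a panel from an arbitrary selector.

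## VII. Conclusion

In this paper, we determined the regret of user-centric DNN selection under monotone QoE, for every device population and up to polylogarithmic factors. It is the panel cost plus the delay, and one algorithm attains it without knowing the population. Reducing the logarithmic factors and treating populations that drift remain open.

## Appendix A: Proof of Theorem IV.1

The running time is clear from the description. For the analysis, let the last epoch run to completion. Every epoch that starts within the horizon has $n=2^k\le T$, so $k+2\le L$. There are at most $BL^3$ batches in total and at most $NL$ cells per step.

Within a step, probabilities refer to a fresh request and fresh randomness, given the earlier batches. Let $O$ be the event that the request is open, and let $X$ be a uniform leader. Put
$$\delta(x)=\theta(x)-h(x),\qquad \mu(c)=\Pr(O,\ X\in Q_c).$$
For a testing batch, put
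$$\Delta(c)=\mathbb E\big[\delta(X)\,\mathbf 1\{\text{the round is a probe in }Q_c\}\big].$$
If $U\ge h$, then $0\le\delta\le1$, and on $O$ we have
$$\max\{b,h(A)\}\le U(A)\le\theta(X).\tag{7}$$
So $\delta(X)$ bounds the regret of a probe.

**Lemma A.1.** *With probability at least $1-1/T$, the following hold throughout.*

*(a) $U\ge h$.*

*(b) Light cells have $\mu(c)\le16\Lambda/(q\epsilon^2n)$, and all other cells have $\mu(c)\ge4\Lambda/(q\epsilon^2n)$.*

*(c) A cell that is still active after a testing batch of size $n'$ has $\Delta(c)\le7\epsilon\mu(c)\,n/n'$ for that batch.*

*Proof.* Fix a batch and a cell $c=(z,j)$, and assume there has been no earlier failure. In a counting batch the count is binomial with mean $n\mu(c)$. By the multiplicative Chernoff bounds, (b) fails with probability at most $e^{-\Lambda}$.

Now take a testing batch. By Hoeffding's lemma, a rating $y$ of $x\in Q_c$ satisfies
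$$\mathbb E\,e^{\pm\epsilon(\theta_c-2\epsilon-y)}\le e^{\pm\epsilon(\delta(x)-2\epsilon)+\epsilon^2/8}.\tag{8}$$
Suppose $h(z)>\theta_c-\epsilon$. Then $\delta<\epsilon$ on $Q_c$, so (8) with the plus sign is at most $1$. By Markov's inequality, $c$ is refuted with probability at most $e^{-\Lambda}$. If instead $h(z)\le\theta_c-\epsilon$, refuting $c$ preserves (a), because $h$ is monotone.

Since $\epsilon\le1/2$, the right side of (8) with the minus sign is at most
$$(1-\epsilon\delta(x)/2)(1+3\epsilon^2)\le1+3\epsilon^2-\epsilon\delta(x)/2 .$$
The rounds of the batch are independent, so
$$\Pr(\Xi_c<\Lambda/\epsilon)\le\exp\big(\Lambda+qn'(3\epsilon^2\mu(c)-\epsilon\Delta(c)/2)\big).$$
This is at most $e^{-\Lambda}$ if $\Delta(c)\ge6\epsilon\mu(c)+4\Lambda/(q\epsilon n')$. For an active cell, (b) shows that this threshold is at most $7\epsilon\mu(c)n/n'$.

A union bound gives total failure probability at most $2BL^4Ne^{-\Lambda}=1/T$. □

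From now on we work on the event of Lemma A.1. Its complement adds at most $1$ to the regret.

**Lemma A.2.** *After a testing batch of size $n'$, the updated labels satisfy*
$$\mathbb E[\mathbf 1_O\,\varphi(X)\delta(X)]\le14\epsilon\,\frac n{n'}\,\mathbb E[\mathbf 1_O\,a(X)].$$

*Proof.* The function $a$ only decreases during the tests. So a point with $\varphi(x)>0$ was eligible for probing in the batch just ended. By (4),
$$a(x)\le\sum_{c\text{ active}:\ x\in Q_c}2^{-j_c}\le2a(x).$$
The left inequality and Lemma A.1(c) bound the expectation by
$$\sum_{c\text{ active}}2^{-j_c}\Delta(c)\le7\epsilon\frac n{n'}\sum_{c\text{ active}}2^{-j_c}\mu(c).$$
The right inequality finishes the proof. □

Let $c^*$ be a uniformly random cell containing $X$. The next lemma is where the panel cost enters.

**Lemma A.3.** *In every step, $\Pr(O,\ c^*\text{ is light})=O\big(LC_T/(\epsilon n)\big)$.*

*Proof.* Apply (2) to the algorithm's own grading, with $r=2L/\epsilon$. We obtain a panel with $|W|\le qC_T/r$ and uncovered probability at most $rC_T/T$.

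If $A$ is covered, then $X\preceq w$ for some $w\in W$ of the same grade. Every cell containing $X$ then contains $w$. By (4), $w$ lies in fewer than $2^{j(w)+1}$ cells, and each of them satisfies $\Pr(O,\ c^*=c)\le2^{-j(w)}\mu(c)$. By Lemma A.1(b) and $n\le T$, the probability in question is at most
$$\frac{rC_T}T+2|W|\,\frac{16\Lambda}{q\epsilon^2n}=O\Big(\frac{LC_T}{\epsilon n}\Big).\qquad\square$$

Write $\bar U(\omega)=\max\{b,U(A)\}$. Within an epoch, let $o_\epsilon$ be the probability that a request is open when precision $\epsilon$ begins. Let $o_1$ be this probability at the end of the epoch. Let $\Phi_\epsilon$ be the decrease of $\mathbb E\,\bar U(\omega)$ over the $B$ steps at precision $\epsilon$.

**Lemma A.4.** *For each precision $\epsilon\le1/2$ of the epoch,*
$$o_{2\epsilon}\le O\Big(\frac{L^3C_T}{\epsilon n}\Big)+\frac1T+\frac{\Phi_\epsilon}{224\,\epsilon}.$$

*Proof.* Fix a request $\omega=(A,b)$. Its probability of being open does not increase from step to step. At the end of each step, one of the three labels has probability at least $1/3$ for $c^*$, given $\omega$. Assign the step such a label. There are three cases.

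*Case 1: some step is light.* The final probability that $\omega$ is open is at most $3\Pr(O,\ c^*\text{ light}\mid\omega)$ in that step. Summing Lemma A.3 over the $B$ steps gives the first term.

*Case 2: at least $B/2$ steps are active.* The rule from each such step fires on $\omega$ with probability at least $1/3-1/B\ge1/4$. So $\omega$ stays open with probability at most $(3/4)^{B/2}\le1/T$.

*Case 3: at least $B/2$ steps are refuted.* We show that $U(A)$ falls by at least $224\epsilon$.

As $U$ decreases, $\ell(x)$ does not increase. While $\ell(x)$ is unchanged, $S(x)$ can only shrink. Hence no grade increases. While $g(A)$ is unchanged, the set of leaders can only shrink, and
$$\Psi=\sum_{x\text{ leader of }A}|S(x)|$$
does not increase. It stays in $[2^j,\,2N\cdot2^j)$, where $j$ is the common value of $j(x)$ on the leaders.

Consider a refuted step that leaves $g(A)$ unchanged. By (4), at least $\Psi/6$ of the pairs $(x,z)$, with $x$ a leader and $z\in S(x)$, have $(z,j)$ refuted. Each such pair disappears, because $\ell(z)$ drops. So $\Psi$ is multiplied by at most $5/6$.

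Since $(5/6)^{4L}<2^{-L}\le1/(2N)$, the grade $g(A)$ cannot stay constant through $4L$ refuted steps. We have $B/2=4L\cdot225L$, so $g(A)$ falls by at least $225L$. Then $\ell(A)$ falls by at least $225$, and $U(A)$ by at least $224\epsilon$.

If $\omega$ can still be open at the end, then $b<U(A)$ throughout, so $\bar U(\omega)$ falls by the same amount. Markov's inequality gives the third term. □

*Completing the proof.* Let $U_k$ be the bound at the end of epoch $k$. Let $\Gamma_k$ be $\mathbb E\,\bar U_k(\omega)$ minus the expected value earned by $\pi_k$. Then $\Gamma_k$ bounds the per-round regret of $\pi_k$, and $\Gamma_0\le1$. For epoch $k$, put
$$\Sigma_k=\sum_{\epsilon\in\{1/n,\,2/n,\,4/n,\dots,1\}}\epsilon\,o_\epsilon .$$

We first bound $\Gamma_k$ by $\Sigma_k$. Requests with $b\ge U_k(A)$ contribute nothing to $\Gamma_k$. Those that are open at the end contribute at most $o_1$. Any other request was open in the step whose rule fires first. By (7) and Lemma A.2 with $n'=n$, that step contributes at most
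$$14\epsilon\,\mathbb E[\mathbf 1_Oa(X)]\le14\epsilon\big(\mathbb E[\mathbf 1_O\varphi(X)]+o_\epsilon/B\big).$$
Over the steps at precision $\epsilon$, the terms $\mathbb E[\mathbf 1_O\varphi(X)]$ are probabilities of disjoint events. Each event implies that the request was open when this precision began. Their sum is therefore at most $o_\epsilon$, and
$$\Gamma_k\le28\,\Sigma_k.\tag{9}$$

Next we bound $\Sigma_k$ by $\Gamma_{k-1}$. Since $U_k\ge h$,
$$\sum_\epsilon\Phi_\epsilon=\mathbb E[\bar U_{k-1}-\bar U_k]\le\Gamma_{k-1}.$$
Using Lemma A.4, $o_{1/n}\le1$ and $C_T\ge1$, we get
$$\Sigma_k\le\frac{\Gamma_{k-1}}{112}+O\Big(\frac{L^4C_T}{2^k}\Big).\tag{10}$$
Together, (9) and (10) give $2^k\Gamma_k\le\frac12\,2^{k-1}\Gamma_{k-1}+O(L^4C_T)$. Hence
$$\Gamma_k,\ \Sigma_k=O(L^4C_T/2^k).\tag{11}$$

It remains to add up the regret.

- The batches of epoch $k$ contain at most $3nBL$ rounds. By (11), the uses of $\pi_{k-1}$ in them cost $O(L^7C_T)$.
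- The first testing batch of a step costs at most $1$. Since $\mathbf 1\{a\ge1/B\}\le B\varphi$, Lemma A.2 bounds the cost of the probes in each later batch by $28Bn\epsilon o_\epsilon$. All probes of the epoch therefore cost at most $BL+28B^2Ln\Sigma_k=O(L^9C_T)$.
- The waiting rounds of all epochs together cost at most $BL^3d=O(L^5d)$.

There are at most $L$ epochs, which gives (5). □

## Appendix B: Proof of Theorem IV.2

For the delay term, take $b_t=1/2$, all delays equal to $d$, and $h\equiv0$ or $h\equiv1$ with equal probability. Each of the first $\min\{d,T\}$ rounds has expected regret $1/4$.

For the panel term, fix a selector with worst-case regret $M$ on $\mathcal D$, and fix an $r$-grading $g$. We use the selector to construct a panel of cost $O(M\ln^2(2N))$.

**The environments.** Let
$$Q(z)=\{x\succeq z:g(x)=g(z)\}.$$
For $Z\subseteq P$, call $x$ *raised* if $x\in Q(z)$ for some $z\in Z$. Define
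$$h_Z(x)=\frac14+\frac{g(x)-1+\mathbf 1\{x\text{ is raised}\}}{2r},\qquad b(A)=\frac14+\frac{g(A)-1/2}{2r}.$$
Each $h_Z$ is monotone with values in $[1/4,3/4]$. Ratings are Bernoulli, and returned ratings arrive immediately.

Let $F(A)$ be the set of $z$ such that $Q(z)$ contains a leader of $A$. In particular, every leader of $A$ belongs to $F(A)$. Each of the following costs regret at least $1/(4r)$:

- (i) deploying a point that is not raised;
- (ii) deploying any point when $Z\cap F(A)=\emptyset$;
- (iii) taking the fallback when $Z\cap F(A)\ne\emptyset$.

**Constructing the panel.** Let $J=\lceil\log_2N\rceil$, $s_i=2^{J-i}$ and $V_0=P$. For $i=0,\dots,J$, perform the following stage.

Draw $Z$ by including each point of $V_i$ independently with probability $p=1/(2s_i)$, and run the selector on $h_Z$. Let $\nu(x)$ be the expected number of rounds in which $x$ is deployed and is not raised. The expectation includes the draw of $Z$. By (i), $\nu(P)\le4rM$.

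Call $z\in V_i$ *examined* if
$$\nu(Q(z))\ge\tau:=r^2/(6q).$$
Let $V_{i+1}$ be the set of unexamined points of $V_i$.

If no point is examined, put $W_i=\emptyset$. Otherwise $\nu(P)\ge\tau$. Draw $\lceil(\nu(P)/\tau)\ln(2N)\rceil$ independent points from $\nu/\nu(P)$. They miss a given examined $Q(z)$ with probability at most $1/(2N)$. So some set $W_i$ meets $Q(z)$ for every examined $z$ and satisfies
$$r|W_i|/q\le48M\ln(2N).\tag{12}$$

Put $W=\bigcup_iW_i$, and define
$$\mathcal E_i=\{A:\ |F(A)\cap V_i|\le s_i\ \text{ and }\ |F(A)\cap V_{i+1}|>s_i/2\}.$$
If $A$ lies in no $\mathcal E_i$, induction gives $|F(A)\cap V_{J+1}|\le1/2$. Every leader of $A$ was then examined at some stage, so $W$ covers $A$.

**Uncovered menus force regret.** Fix a stage $i$, a menu $A\in\mathcal E_i$ and a round $t$. Let $E_0$ be the event $Z\cap F(A)=\emptyset$. For $z\in F(A)\cap V_{i+1}$, let $E_z$ be the event $Z\cap F(A)=\{z\}$. These events are disjoint, and
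$$\Pr(E_0)\ge1-ps_i=\tfrac12,\qquad\Pr(E_z)=\tfrac p{1-p}\Pr(E_0)\ge\tfrac p2 .$$
The law of $Z$ given $E_z$ is the law of $Z\cup\{z\}$ given $E_0$.

Adding $z$ to $Z$ changes only the unraised points of $Q(z)$, each by $1/(2r)$. For two Bernoulli means in $[1/4,3/4]$ at this distance, the Kullback–Leibler divergence is at most $4/(3r^2)$. By the chain rule and convexity, the laws of the history before round $t$ satisfy
$$\mathrm{KL}\big(\Pr(\cdot\mid E_0)\,\big\|\,\Pr(\cdot\mid E_z)\big)\le\frac{4q}{3r^2}\cdot\frac{\nu(Q(z))}{\Pr(E_0)}\le\frac{8q\tau}{3r^2}=\frac49 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

The menu $A_t$ is independent of $Z$ and of this history. Let $\alpha$ be the probability of taking the fallback, given $A_t=A$ and $E_0$. Given $E_z$ instead, this probability is at least $(\alpha-1/2)_+$. There are more than $s_i/2$ choices of $z$, so the events $E_z$ have total probability at least $1/8$. By (ii) and (iii), the expected regret given $A_t=A$ is at least
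$$\frac1{4r}\Big(\frac{1-\alpha}2+\frac{(\alpha-1/2)_+}8\Big)\ge\frac1{64r}.$$
Summing over rounds gives $(T/r)\,\mathcal D(\mathcal E_i)\le64M$.

Together with (12), this shows that $W$ has cost at most
$$(J+1)\big(48\ln(2N)+64\big)M.$$
Since $r$, $g$ and the selector were arbitrary, (6) follows. □

## Appendix C: Proof of Proposition IV.3

Let $P$ consist of $T$ translates of $\{1,\dots,T+1\}^2$, placed along an antidiagonal so that different blocks are incomparable. In each block, consider the menus
$$A_{ij}=\{(i,j+1),\ (i+1,j)\},\qquad 1\le i,j\le T.$$
A population chooses in each block either a row (fixed $j$) or a column (fixed $i$). A request picks a uniform block and then a uniform menu on that block's line.

On a row, the selector that deploys $(i,j+1)$ loses at most $h(i+1,j+1)-h(i,j+1)$. These losses sum over $i$ to at most $1$, so the regret per round is at most $1/T$. Columns are symmetric. This proves the first claim.

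Now choose the line of each block independently and uniformly. On a block with row $j$, let $h$ indicate that the second coordinate exceeds $j$. On a block with column $i$, let $h$ indicate that the first coordinate exceeds $i$. This $h$ is monotone.

At the first visit to a block, row and column are equally likely given the history and the menu, and they favor opposite models. The expected regret of that visit is at least $1/2$. The expected number of first visits is $T(1-(1-1/T)^T)\ge T/2$, which proves the second claim. □
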